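# The Exact Threshold and the Optimal Rate of Mean-based Best Arm Identification under Reward Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-confidence identification of the arm with the largest mean in a sub-Gaussian bandit whose rewards are each corrupted with probability at most $\varepsilon$. We find in closed form the gap $2U$ above which identification is always possible. We then determine the worst-case asymptotic sample complexity up to universal constants, for every mean vector above this threshold and every $\varepsilon\in(0,1/2)$. The cost of an arm passes through five regimes. Near the threshold it is smaller, by a factor of order $\varepsilon\log(1/\varepsilon)$, than the inverse-square complexity $H$ previously regarded as optimal. As $\varepsilon\to0$, we also replace the bound $\max\{8K/\varepsilon^2,64\beta H\}$ of Mukherjee, Tajer, Chen and Das by $(2+o(1))H+O(K/\log(1/\varepsilon))$. The constant $2$ and the order of the second term are both optimal.

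## 1 Introduction

**Overview.** In contaminated best arm identification (CBAI), a learner samples $K$ arms while an adversary overwrites some of the rewards. Each mean can then be located only up to an uncertainty $U$. For $\sigma$-sub-Gaussian rewards and an oblivious adversary, the main theorem of Mukherjee, Tajer, Chen and Das [1] bounds the stopping time $\tau$ at error level $\delta$ by

$$\lim_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}\le\max\Big\{\frac{8K}{\varepsilon^2},\,64\beta H\Big\},\qquad H=\sum_{i=1}^K\frac{2\sigma^2}{\Delta_i^2}.\tag{1}$$

Here $\beta>1$, $\Delta_i$ is the gap of arm $i$ reduced by $2U$, and $U=O(\sigma\varepsilon\sqrt{\log(1/\varepsilon)})$ has an unspecified constant. Our contributions are as follows.

- **Exact threshold.** We find the smallest possible $U$ and an estimator that attains it.
- **Optimal rate.** We replace the right side of (1) by a universal multiple of $\sum_iV(\Delta_i)$, for an explicit function $V$. We prove a matching lower bound for every mean vector and every $\varepsilon<1/2$.
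- **Optimal leading constant.** As $\varepsilon\to0$, the factor $64\beta$ becomes $2$, and $K/\varepsilon^2$ becomes $O(K/\log(1/\varepsilon))$.
- **Scope.** We bound $\mathbb E[\tau]$ at finite $\delta$, and cover the prescient and malicious adversaries left open in [1].

**Related literature.** Altschuler, Brunel and Malek [2] introduced CBAI, the reduced gaps and the three adversaries. They rank arms by medians and obtain inverse-square complexities. For means, Bhatt et al. [3] analyze Catoni's estimator under contamination and apply it to best arm identification, and Wang and Ramdas [4] construct robust confidence sequences. Both work under moment bounds, where finite variance gives an uncertainty of order $\sqrt\varepsilon$. Regret under contamination is studied in [5, 6].

In robust estimation, minimax rates are known up to constants for sub-Gaussian noise [7], and for Gaussian noise up to the breakdown point [8]. A bound that loses a constant in the bias gives no information about gaps just above $2U$, where our new regimes lie. Vallinayagam, Pensia and Jog [9] show that the cost of robustly testing two fixed distributions can be very sensitive to $\varepsilon$. We are not aware of an earlier determination of the threshold, or of the cost near it, for the sub-Gaussian class.

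We borrow several tools. Monotone M-estimators and their confidence limits are due to Huber [10], and choosing a score through an envelope inequality follows Catoni [11]. The sampling rules adapt LUCB++ [12] and successive elimination [13]. Interleaving runs to control the expected stopping time follows Chen and Li [14]. The new ingredients are the score function, its bias–variance analysis, and the matching hard distributions.

## 2 Contaminated best arm identification

**Setting.** By rescaling, take $\sigma=1$. Let $\mathcal S(\mu)$ be the set of laws satisfying $\mathbb Ee^{t(Y-\mu)}\le e^{t^2/2}$ for all $t\in\mathbb R$. Arm $i\in[K]$, $K\ge2$, has a law $P_i\in\mathcal S(\mu_i)$. For the analysis, order the arms so that $\mu_1\ge\dots\ge\mu_K$.

Let $(Y_{i,n},D_{i,n})$, for $i\in[K]$ and $n\ge1$, be independent pairs with $Y_{i,n}\sim P_i$, $D_{i,n}\in\{0,1\}$ and $\mathbb P(D_{i,n}=1)\le\varepsilon$. The $n$th pull of arm $i$ reveals $X_{i,n}$, which equals $Y_{i,n}$ if $D_{i,n}=0$. Otherwise the adversary chooses it, knowing the entire array.

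**Definition 2.1 (Adversaries, after [2]).** The adversary is *prescient* if each $D_{i,n}$ is independent of $Y_{i,n}$. It is *malicious* if this requirement is dropped.

The oblivious adversary of [1] is a special prescient adversary. We treat both models together by setting

$$(\eta,\chi)=\Big(\frac{\varepsilon}{1-\varepsilon},\,1-\varepsilon\Big)\ \text{(prescient)},\qquad(\eta,\chi)=(2\varepsilon,1)\ \text{(malicious)}.$$

In both cases $\varepsilon\le\eta\le2\varepsilon$ and $\chi(1-\eta)=1-2\varepsilon$.

**Partial identifiability.** For $p\in(0,1)$, define

$$a(p)=\sqrt{\frac{2\log((1-p)/p)}{1-2p}},\qquad U(p)=p\,a(p),\tag{2}$$

with $a(1/2)=2$. Write $a=a(\eta)$ and $U=U(\eta)$. The reduced gaps are $\Delta_i=\mu_1-\mu_i-2U$ for $i\ge2$, and $\Delta_1=\Delta_2$.

**Definition 2.2 ($\delta$-PAC).** A procedure with stopping time $\tau$ and output $\hat\imath$ is $\delta$-PAC if

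$$\mathbb P(\tau<\infty,\ \mu_{\hat\imath}+U<\mu_1-U)\le\delta$$

on every instance, and $\tau<\infty$ almost surely whenever $\Delta_2>0$.

When $\Delta_2>0$, such a procedure returns the best arm with probability at least $1-\delta$.

**Key assumptions.** The learner knows $\sigma$, the bound $\varepsilon\in(0,1/2)$ and the adversary model. We take $\delta\le1/4$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. For example, $a(p)^2\asymp\log(1/\min\{p,1-p\})$.

## 3 CBAI algorithms

**Estimator.** Put $\lambda=(1-2\eta)a$. From (2),

$$e^{\lambda a}=\frac{(1-\eta)^2}{\eta^2},\qquad e^{\lambda U+\lambda^2/2}=\frac{1-\eta}{\eta}=1-\eta+\eta e^{\lambda a}.\tag{3}$$

Define

$$g(x)=x+\eta^2a\,\frac{e^{-\lambda x}-1+\lambda x}{\lambda^2},$$

where expressions at $\lambda=0$ are understood by continuity. Its odd and even parts are

$$g_o(x)=x-\eta^2a\,\frac{\sinh\lambda x-\lambda x}{\lambda^2},\qquad g_e(x)=\eta^2a\,\frac{\cosh\lambda x-1}{\lambda^2}.$$

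The function $g$ is strictly convex, with $g(0)=0$ and $g(x)>x$ for $x\ne0$. By (3), $g'(-a)=0$. Its minimum value is therefore $-c$, where

$$c=c(\eta)=a-\frac{1-U^2}{\lambda}=\frac{(1-\eta)^2a^2-1}{\lambda}\in(0,a).\tag{4}$$

The function $c(\eta)$ is continuous, with $c\sim a$ as $\eta\to0$ and $c\sim1/a$ as $\eta\to1$.

Since $g$ increases on $[-a,\infty)$, the function $g_o$ increases on $[-a,a]$. Also $g_o(a)=(g(a)+c)/2>c$. Let $b\in(0,a)$ solve $g_o(b)=c$, and set

$$\psi(x)=\begin{cases}g_o(x),&|x|\le b,\\ c\,\operatorname{sign}(x),&|x|>b.\end{cases}$$

This score is odd, continuous and nondecreasing. The estimate $\hat\mu_i(n)$ is the midpoint of the interval of roots of $z\mapsto\sum_{t\le n}\psi(X_{i,t}-z)$.

The score satisfies

$$\psi(x)\le g(x)-g_e(x)\mathbf 1\{|x|\le b\}.\tag{5}$$

Indeed, equality holds on $[-b,b]$, while $g\ge-c$ everywhere and $g\ge g(b)\ge c$ on $[b,\infty)$. The envelope $g$ gives the exact bias. The slack $g_e$ prevents a distribution from having both nearly maximal bias and large variance.

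For $r>0$, let

$$W(r)=(1-D)\,\psi(Y_0-U-r)+Dc,\qquad I(r)=-\log\inf_{\theta\ge0}\sup\mathbb Ee^{\theta W(r)}.$$

The supremum is over the pairs $(Y_0,D)$ allowed by the model with the law of $Y_0$ in $\mathcal S(0)$. The function $I$ is nondecreasing and does not depend on the instance. Finally, put

$$\omega=\max\Big\{1,\ \sup_{r>0}\frac{\min\{r,a/8\}^2}{2I(r)}\Big\}.$$

**Gap-based run $\mathsf G(x)$.** With $h=\lfloor\log_2n\rfloor$ and $\inf\emptyset=\infty$, let

$$\beta(n,x)=\inf\{r>0:\ 2^hI(r)\ge x+2\log(h+2)\}.$$

The run reads one sample of each arm. With $N_i$ the number of samples it has read from arm $i$, it then repeats these steps.

1. Compute $\mathrm{UCB}_i=\hat\mu_i(N_i)+\beta(N_i,x)$ and $\mathrm{LCB}_i=\hat\mu_i(N_i)-\beta(N_i,x+\log K)$.
2. Let $j$ and $j'$ have the largest and second largest UCB, breaking ties by index.
3. If $\mathrm{LCB}_j\ge\mathrm{UCB}_{j'}$, return $j$. Otherwise read one more sample of each of $j$ and $j'$.

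**Successive elimination run $\mathsf{SE}$.** Let $x_n>0$ solve $(1+x_n)e^{-x_n}=\delta/(4Kn^2)$, and put $\rho_n=2\sqrt{\omega x_n/n}$. Initially all arms are active. Round $n$ reads the $n$th sample of every active arm. If $\rho_n\le a/8$, the active arm with the largest estimate eliminates every arm whose estimate is lower by more than $\rho_n$. The last surviving arm is returned only if it made all the eliminations. Otherwise the run gives no answer.

**Algorithm 1 (integer parameter $q\ge1$).** In stage $m=1,2,\dots$:

1. Advance $\mathsf{SE}$, unless it has ended, until it has read $qm$ samples.
2. For each $k\ge1$, advance $\mathsf G(\log(1/\delta)+4k)$ until it has read $\lfloor2^{-k}m\rfloor$ samples.

Output the first answer returned by any run. All runs read the same sequences $X_{i,1},X_{i,2},\dots$, and an arm is pulled when a sample is first requested. At most $(q+1)m$ pulls occur by the end of stage $m$.

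## 4 Performance guarantees

For $r>0$, define

$$v(r)=\min\Big\{1,\ \eta a^2+\frac1{a^2}\log^2\Big(1+\frac{\sqrt{ar}}{\eta}\Big)\Big\},$$

$$V(r)=\begin{cases}\dfrac{v(r)}{r^2}+\dfrac1{a^2},&\eta\le1/2,\\[2ex]\dfrac1{(1-2\varepsilon)^2}\Big(1+\dfrac1{a^2r^2}\Big),&\eta>1/2.\end{cases}$$

The problem complexity is $H_\varepsilon=\sum_{i=1}^KV(\Delta_i)$. For $\varepsilon\le1/4$ and $L=\log(1/\varepsilon)$, the cost of an arm is as follows.

| Reduced gap $r$ | Order of $V(r)$ |
|---|---|
| $r\le\varepsilon^3L^{3/2}$ | $\varepsilon L/r^2$ |
| $\varepsilon^3L^{3/2}\le r\le\varepsilon^2/\sqrt L$ | $1/(\varepsilon^2\sqrt L\,r)$ |
| $\varepsilon^2/\sqrt L\le r\le\varepsilon^2e^{\sqrt L}$ | $\log^2(2+r\sqrt L/\varepsilon^2)/(Lr^2)$ |
| $\varepsilon^2e^{\sqrt L}\le r\le\sqrt L$ | $1/r^2$ |
| $r\ge\sqrt L$ | $1/L$ |

**Theorem 4.1 (Lower bound).**

(i) If $0<\mu_1-\mu_2\le2U$, there are two-armed instances with means $(\mu_1,\mu_2)$ and $(\mu_2,\mu_1)$ whose observations have the same law.

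(ii) For every mean vector with $\Delta_2>0$, there is an instance with these means on which every $\delta$-PAC procedure satisfies $\mathbb E[\tau]\gtrsim H_\varepsilon\log(1/\delta)$.

These instances do not depend on $\delta$. In the prescient model they use only i.i.d. oblivious contamination.

*Proof.* See Appendix A.

The estimator matches both parts of this bound.

**Lemma 4.1 (Estimator concentration).**

(i) For every arm $i$, $n\ge1$ and $r>0$,
$$\mathbb P\big(\exists n'\ge n:\ \hat\mu_i(n')\ge\mu_i+U+r\big)\le e^{-nI(r)}.$$
The same bound holds for $\hat\mu_i(n')\le\mu_i-U-r$.

(ii) $I(r)\gtrsim1/V(r)$ for all $r>0$ and $\varepsilon\in(0,1/2)$.

(iii) $\omega$ is finite, and $\omega\to1$ as $\varepsilon\to0$.

*Proof.* See Appendix B.

**Theorem 4.2 ($\delta$-PAC).** Algorithm 1 is $\delta$-PAC.

*Proof.* See Appendix C.

**Theorem 4.3 (Sample complexity).** On every instance with $\Delta_2>0$, Algorithm 1 satisfies

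$$\mathbb E[\tau]\lesssim q\Big[H_\varepsilon\log\frac1\delta+\sum_iV(\Delta_i)\log\log(3+V(\Delta_i))+V(\Delta_2)\log K+K\Big]\tag{6}$$

and

$$\limsup_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}\le\Big(1+\frac1q\Big)\,\omega\,\Big(2H+\frac{256K}{a^2}\Big).\tag{7}$$

*Proof.* See Appendix D.

**Corollary 4.1.**

(i) Fix any $\varepsilon<1/2$ and any mean vector with $\Delta_2>0$. The best achievable value of $\limsup_{\delta\to0}\mathbb E[\tau]/\log(1/\delta)$, in the worst case over instances with these means, is $\asymp H_\varepsilon$.

(ii) With $q=\lceil a\rceil$, uniformly over instances with $\Delta_2>0$ as $\varepsilon\to0$,
$$\limsup_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}\le(1+o(1))\Big(2H+\frac{128K}{\log(1/\varepsilon)}\Big).$$
Neither the constant $2$ nor the order of the second term can be improved.

*Proof.* Part (i) combines Theorem 4.1 with (6) at $q=1$. The bound in (ii) follows from (7), Lemma 4.1(iii) and $a^2\sim2\log(1/\varepsilon)$. Letting all gaps grow in Theorem 4.1(ii) shows that the second term is necessary.

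For the constant, take two uncontaminated unit-variance Gaussian arms with means $\pm d/2$, and compare with the alternative means $\mp2U$. Inequality (9) below gives $\mathbb E[\tau]\ge8(d+4U)^{-2}\log(1/(2.4\delta))$, while $H=4/(d-2U)^2$. Let $\varepsilon\to0$ with $d$ fixed. ∎

**Comparison with (1).** For $\varepsilon\le1/4$ we always have $H_\varepsilon\le H/2+K/a^2$. If also every $\Delta_i\le\varepsilon^3$, then $H_\varepsilon\asymp\varepsilon\log(1/\varepsilon)H$. Thus $H$, stated as a lower bound in [1, Theorem 4.1], is not a lower bound at the exact uncertainty $U$. The argument there presupposes that contamination can produce Gaussian laws with means shifted by $U$. Our Theorem 4.1 also shows that the cost diverges as $\varepsilon\uparrow1/2$, which (1) does not reflect. Our proofs use no result of [1].

## 5 Conclusions

Sub-Gaussian CBAI has the exact threshold $2U$, and above it the optimal gap-dependent asymptotic cost is $H_\varepsilon$, up to universal constants. This optimality is in the worst case over reward laws with the given means, and particular laws may be easier. We do not claim that the $\delta$-independent terms in (6) are optimal.

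## A Proof of Theorem 4.1

In Appendices A and B, $\eta_0$ is a sufficiently small universal constant, and $o(1)$ refers to $\eta\to0$, uniformly in all other variables. In this limit $e^{-a^2/2}\sim\eta$, and $e^{Ca}=\eta^{-o(1)}$ for fixed $C$. For $\eta>\eta_0$, (4) and the definition of $V$ give

$$c\asymp1/a,\qquad1/V(r)\asymp(1-2\varepsilon)^2\min\{1,a^2r^2\}.$$

We write $y=\sqrt{ar}/\eta$. The point mass at $x$ is $\mathsf d_x$, and $\check F$ is the reflection of a law $F$ about $0$.

We use two published results. The Kearns–Saul inequality [15, 16] states that

$$1-p+pe^{ta(p)}\le e^{tU(p)+t^2/2}\qquad(t\in\mathbb R,\ 0<p<1).\tag{8}$$

Next, consider two instances with i.i.d. observations, mutually absolutely continuous observation laws $F_i$ and $F_i'$, positive reduced gaps, and different best arms. By [17, Lemma 1], a $\delta$-PAC procedure satisfies

$$\sum_i\mathbb E[N_i(\tau)]\,\mathrm{KL}(F_i\|F_i')\ge\log\frac1{2.4\delta},\tag{9}$$

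where $N_i(\tau)$ counts the pulls of arm $i$ and the expectation is under the first instance.

Call $F$ *reachable* from $P$ if an allowed i.i.d. adversary turns $P$ into $F$. For $p\ge\eta$ and any law $G$,

$$P=p\,\mathsf d_{-A}+(1-p)G\quad\text{reaches}\quad F=\big(\varepsilon+\chi(p-\eta)\big)\mathsf d_{-A}+\chi(1-p)G+\varepsilon\,\mathsf d_A.\tag{10}$$

In the prescient model, take $F=(1-\varepsilon)P+\varepsilon\mathsf d_A$. In the malicious model, move mass $\varepsilon$ from $-A$ to $A$.

**Lemma A.1.** For every $r>0$ there are $m\ge U+r$, $P\in\mathcal S(-m)$, and $F$ reachable from $P$, such that $F$ and $\check F$ are mutually absolutely continuous and $\mathrm{KL}(F\|\check F)\lesssim1/V(r)$.

*Proof.* We take the best of three constructions.

**Two-point laws.** Differentiating (2) and using (4) gives $U'(p)=c(p)/(1-p)>0$. Also $U(p)\to\infty$ as $p\to1$. Choose $p>\eta$ with $U(p)=U+r$, and use (10) with $G=\mathsf d_0$ and $A=a(p)$. By (8), $P\in\mathcal S(-U-r)$. With $w=\chi(p-\eta)\le1-2\varepsilon$,

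$$\mathrm{KL}(F\|\check F)=w\log(1+w/\varepsilon)\le\min\{w^2/\varepsilon,\ \log(1/\varepsilon)\}.$$

Suppose $\eta>\eta_0$. On $[\eta,(1+\eta)/2]$ we have $U'\gtrsim1/((1-\eta)a)$. Hence $w\lesssim(1-2\varepsilon)ar$ when $ar$ is below a small universal constant. Together with $w\le1-2\varepsilon$, this proves the lemma in this case.

From now on let $\eta\le\eta_0$. The divergence above is always $\lesssim a^2$. On $[\eta,3\eta]$ we have $U'\ge a/2$. So for $r\le U$ we get $w\le2r/a$, and the divergence is at most $8r^2/(\eta a^2)$.

**Gaussian laws.** For $r\ge U$, take $F=P=N(-U-r,1)$. The divergence is $2(U+r)^2\le8r^2$.

**Three-point laws.** For $r\le U$, put

$$s=\tfrac13\min\{1,a^{-1}\log(1+y)\},\qquad u=2r/s,\qquad\zeta=9\eta s^2e^{2as},\qquad B=(1-\zeta)a.$$

Then $\zeta a^2=o(1)$. Also $u=o(1)$: either $s=1/3$ and $u\le6U$, or $y\le e^a$ and

$$u=\frac{6\eta^2y^2}{\log(1+y)}\le6\eta^2y(1+y).$$

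Use (10) with $p=\eta$, $A=B+2r$ and $G=\frac{1+u}2\mathsf d_{-s}+\frac{1-u}2\mathsf d_s$. Then

$$\mathrm{KL}(F\|\check F)=(1-2\varepsilon)\,u\log\frac{1+u}{1-u}\le3u^2=\frac{12r^2}{s^2}.$$

The mean of $P$ is $-m$, where $m=2r+U-U\zeta$. Using $xe^x\le(e^{2x}-1)/2$ for $x\ge0$, we obtain

$$U\zeta=\frac{9\eta^2}{a}(as\,e^{as})^2\le\frac{9\eta^2}{4a}\big((1+y)^{2/3}-1\big)^2\le\frac{\eta^2y^2}{a}=r.$$

Thus $m\ge U+r$.

It remains to check that $P$ is sub-Gaussian. For $Z\sim G$, let $M(t)=\mathbb Ee^{-t(Z+2r)}$. The variable $Z+2r$ is centered and lies in an interval of length $2s$. Hoeffding's lemma and Taylor's theorem give

$$1\le M(t)\le e^{t^2/8},\qquad M(t)-1\le\tfrac12s^2t^2e^{2s|t|}.$$

We must show that

$$\Phi(t):=\eta e^{tB}+(1-\eta)M(t)\le e^{t\eta B+t^2/2}\qquad(t\in\mathbb R).\tag{11}$$

Let $t_0=a-1/a$.

*Case $t\le0$.* Since $\eta B^2\le3/4$,

$$\Phi(t)\le M(t)(1-\eta+\eta e^{tB})\le\exp\big(t^2/8+t\eta B+\eta B^2t^2/2\big)\le e^{t\eta B+t^2/2}.$$

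*Case $0\le t\le t_0$.* We have $\Phi(t)\le e^{t^2/8}+t\eta B+\eta(e^{ta}-1-ta)$. The right side of (11) is at least $e^{t^2/2}+t\eta B$. Moreover, $e^x-1-x\le\min\{1,x^2\}e^x$ for $x\ge0$, and $\eta e^{a^2/2}=(1-\eta)e^{\eta a^2}$. It therefore suffices that

$$\min\{1,a^2t^2\}\exp\big(\eta a^2-(a-t)^2/2\big)\le1-e^{-3t^2/8}.$$

For $t\le a/2$, the left side is at most $2a^2e^{-a^2/8}\min\{1,t^2\}$, and the right side is at least $\frac14\min\{1,t^2\}$. For $a/2\le t\le t_0$, the left side is at most $\exp(\eta a^2-1/(2a^2))\le1-1/(4a^2)$, and the right side is at least $1-e^{-3a^2/32}$. Both comparisons hold when $\eta_0$ is small.

*Case $t\ge t_0$.* We have $B>2s$, $t_0B\ge a^2-2$ and $e^{-a^2}\le\eta^2/(1-\eta)^2$. Hence

$$\frac{M(t)-1}{\eta e^{tB}}\le\frac{s^2t^2}{2\eta}e^{-t_0(B-2s)}\le\frac{t^2}2\cdot\frac{e^2}{(1-\eta)^2}\,\eta s^2e^{2as}\le\frac{\zeta t^2}2.$$

Applying (8) at $(1-\zeta)t$ gives

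$$\Phi(t)\le(1-\eta+\eta e^{tB})(1+\zeta t^2/2)\le\exp\Big(t\eta B+\big((1-\zeta)^2+\zeta\big)\frac{t^2}2\Big).$$

Since $(1-\zeta)^2+\zeta\le1$, this proves (11).

Finally, $v(r)\le\min\{1,\eta a^2+9s^2\}$. The best of the constructions thus has divergence $\lesssim\min\{r^2/v(r),a^2\}\asymp1/V(r)$. ∎

**Proof of (i).** Let $z=(\mu_1+\mu_2)/2$ and $A=(\mu_1-\mu_2)/(2\eta)\le a$. By (8), the laws $(1-\eta)\mathsf d_z+\eta\mathsf d_{z\pm A}$ belong to $\mathcal S(\mu_1)$ and $\mathcal S(\mu_2)$ respectively. By (10), both reach

$$\varepsilon\mathsf d_{z-A}+(1-2\varepsilon)\mathsf d_z+\varepsilon\mathsf d_{z+A}.\tag{12}$$

Assign the two laws to the arms in either order.

**Proof of (ii).** Give arm 1 the observation law (12) with $z=\mu_1-U$ and $A=a$. This law is compatible with both means $\mu_1$ and $\mu_1-2U$. For each $i\ge2$, take the laws of Lemma A.1 with $r=\Delta_i$, translated so that the true mean is $\mu_i$.

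Fix $i\ge2$ and form an alternative instance as follows. Lower the true mean of arm 1 to $\mu_1-2U$, without changing its observations. Replace the construction for arm $i$ by its reflection, whose true mean is at least $\mu_i+2U+2\Delta_i>\mu_1$.

Arm $i$ now exceeds every other arm by more than $2U$, and only its observation law has changed. By (9), $\mathbb E[N_i(\tau)]\gtrsim V(\Delta_i)\log(1/\delta)$. Summing over $i\ge2$ and using $\Delta_1=\Delta_2$ completes the proof. ∎

## B Proof of Lemma 4.1

**Step 1: removing the adversary.** Fix an arm and omit its index. Put

$$W_t(r)=(1-D_t)\psi(Y_t-\mu-U-r)+D_tc.$$

These variables are independent across $t$. Whatever the replacements are, $\psi(X_t-\mu-U-r)\le W_t(r)$. Hence

$$\hat\mu(n)\ge\mu+U+r\quad\Longrightarrow\quad\sum_{t\le n}W_t(r)\ge0.\tag{13}$$

Take $\theta\ge0$ with $\Lambda=\sup\mathbb Ee^{\theta W(r)}\le1$. The process $\Lambda^{-n}\exp(\theta\sum_{t\le n}W_t(r))$ is a nonnegative supermartingale. Ville's inequality and optimization over $\theta$ give

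$$\mathbb P\Big(\exists n'\ge n:\ \sum_{t\le n'}W_t(r)\ge0\Big)\le e^{-nI(r)}.\tag{14}$$

This proves (i) for the upper tail. The lower tail follows because $\psi$ is odd.

**Step 2: the drift.** Write $W=W(r)$ and $Y=Y_0-U-r$. Let $Y^\circ$ have law $(1-\eta)\mathsf d_{-r}+\eta\mathsf d_{-a-r}$. Then $\mathbb EY=\mathbb EY^\circ$, and (3) gives

$$\mathbb Ee^{-\lambda Y}\le\frac{1-\eta}{\eta}e^{\lambda r}=\mathbb Ee^{-\lambda Y^\circ}.\tag{15}$$

Therefore

$$\mathbb Eg(Y)\le\phi(r):=(1-\eta)g(-r)+\eta g(-a-r).$$

When $\lambda=0$, $g$ is quadratic, and this follows instead from $\operatorname{Var}Y\le1=\operatorname{Var}Y^\circ$.

We have $\phi(0)=-\eta c$, $\phi'(0)=-(1-\eta)$ and $\phi''(r)=\eta(1-\eta)ae^{\lambda r}$. Since $\lambda\le a$, and $e^x-1-x\le\frac34x^2$ on $[0,1]$,

$$\phi(r)\le-\eta c-(1-\eta)(1-\tfrac34\eta)r\qquad(r\le1/a).$$

In both adversary models, $\mathbb EW\le\chi(\mathbb E\psi(Y)+\eta c)$. Let $s^2=\mathbb E[Y^2\mathbf 1\{|Y|\le b\}]$. The function $g_e(x)$ is a power series in $x^2$ with nonnegative coefficients and no constant term. Jensen's inequality therefore gives $\mathbb E[g_e(Y)\mathbf 1\{|Y|\le b\}]\ge g_e(s)$. With (5), we obtain

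$$\mathbb EW\le-(1-2\varepsilon)\big[(1-\tfrac34\eta)r+g_e(s)\big]\qquad(r\le1/a).\tag{16}$$

**Step 3: $\eta>\eta_0$.** Since $|W|\le c$, Hoeffding's lemma and (16) give $I(r)\ge(1-2\varepsilon)^2r^2/(32c^2)$ for $r\le1/a$. As $c\asymp1/a$ and $I$ is nondecreasing, (ii) follows in this case.

**Step 4: $\eta\le\eta_0$ and $r\le\eta^{1/4}$.** Now $\lambda\ge a/2$, so $0\le\psi(x)\le x$ for $x\ge0$. By (4), $b\ge c\ge a-1/\lambda$. The sub-Gaussian tail bound gives

$$\mathbb P(|Y|>b)\le2e^{-(a-1/\lambda-U-r)^2/2}\le2e^{-a^2/2+a/\lambda+a(U+r)}\lesssim\eta.$$

Thus $\mathbb EW^2\le s^2+C\eta a^2$ for a universal $C$. Put $\Gamma=r+g_e(s)$. By (16) and Taylor's theorem,

$$\mathbb Ee^{\theta W}\le1-(1-o(1))\theta\Gamma+\tfrac12\theta^2e^{\theta a}(s^2+C\eta a^2).\tag{17}$$

We have $s^2\le1+(U+r)^2=1+o(1)$. Taking $\theta=r$ yields $I(r)\ge(1-o(1))r^2/2$.

Now consider any $r$ with $v(r)<1$. Then $y\le e^a$, so $r\le\eta^2e^{2a}/a$. In particular, $r$ lies in the range of this step and $ar/v(r)=o(1)$.

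Let $s_r>0$ solve $g_e(s_r)=r$. Then $\sinh(\lambda s_r/2)=\lambda\sqrt{r/(2a)}/\eta\le y$. Since $\operatorname{arsinh}y\le2\log(1+y)$, we get $s_r^2\le64v(r)$. As $g_e(x)/x^2$ increases on $(0,\infty)$,

$$s^2\le s_r^2\big(1+g_e(s)/r\big)\le64\,v(r)\Gamma/r.$$

Hence $s^2+C\eta a^2\le C'v(r)\Gamma/r$, with $C'=64+C$. Choose $\theta=r/(4C'v(r))$, which does not depend on the law of $Y$. Then $e^{\theta a}\le2$, and (17) gives

$$\mathbb Ee^{\theta W}\le1-\frac{\theta\Gamma}2+\frac{\theta\Gamma}4\le1-\frac{r^2}{16C'v(r)}.$$

This proves (ii) when $v(r)<1$.

**Step 5: $\eta\le\eta_0$ and $\eta^{1/4}\le r\le a/8$.** For every $x$,

$$e^{r\psi(x)}\le e^{rx}+r(g(x)-x).$$

This is clear if $\psi(x)\le x$. Otherwise $x<\psi(x)\le0$, and it follows from the mean value theorem and $\psi\le g$.

By (15) and $\mathbb EY<0$, we have $\mathbb E[g(Y)-Y]\le\eta a\lambda^{-2}e^{\lambda r}\le\eta e^{ar}$. Also $\mathbb Ee^{rY}\le e^{-r^2/2}$, and contamination adds at most $\varepsilon e^{rc}$. Therefore

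$$\mathbb Ee^{rW}\le e^{-r^2/2}\big(1+(1+r)\eta e^{ar+r^2/2}\big)\le e^{-r^2/2}(1+\eta^{2/3}),$$

because $e^{ar+r^2/2}\le e^{17a^2/128}=\eta^{-17/64-o(1)}$. Since $r^2\ge\eta^{1/2}$, we again get $I(r)\ge(1-o(1))r^2/2$.

Steps 4 and 5 and the monotonicity of $I$ show that

$$I(r)\ge(1-o(1))\min\{r,a/8\}^2/2\qquad\text{for all }r>0.$$

This proves (ii) when $v(r)=1$, and shows that $\omega\to1$. For each fixed $\varepsilon$, the function $\min\{r,a/8\}^2V(r)$ is bounded, so (ii) implies $\omega<\infty$. ∎

## C Proof of Theorem 4.2

Call arm $j$ *bad* if $\mu_j+U<\mu_1-U$.

**Gap-based runs.** Apply Lemma 4.1(i) to each block $2^h\le n<2^{h+1}$, letting $r$ decrease to the value of $\beta$ on that block. This gives

$$\mathbb P\big(\exists n:\ \hat\mu_i(n)>\mu_i+U+\beta(n,x)\big)\le e^{-x}\sum_{h\ge0}(h+2)^{-2}\le e^{-x},\tag{18}$$

and likewise for the lower tail.

If $\mathsf G(x)$ returns a bad arm $j$, then $\mathrm{LCB}_j\ge\mathrm{UCB}_1$. So either $\mathrm{LCB}_j>\mu_j+U$ or $\mathrm{UCB}_1<\mu_1-U$. By (18) and a union bound over $j$, this has probability at most $2e^{-x}$. All gap-based runs together err with probability at most $2\delta\sum_{k\ge1}e^{-4k}<\delta/2$.

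**Elimination run.** Fix $n$ with $\rho_n\le a/8$, and a bad arm $j$. For this arm, let

$$R_j=\sup\Big\{r>0:\ \sum_{t\le n}W_t(r)\ge0\Big\},\qquad\sup\emptyset=0.$$

Define $R_1$ in the same way from the negated rewards of arm 1. These variables are independent, because each depends only on the pairs $(Y,D)$ of one arm. By (13),

$$\hat\mu_j(n)\le\mu_j+U+R_j,\qquad\hat\mu_1(n)\ge\mu_1-U-R_1.$$

Let $J(r)=\min\{r,a/8\}^2/(2\omega)\le I(r)$. Each $W_t(r)$ is continuous and nonincreasing in $r$. So (14) shows that $nJ(R_j)$ and $nJ(R_1)$ are each stochastically dominated by a standard exponential variable.

If $j$ eliminates arm 1 in round $n$, then $R_j+R_1>\rho_n$. Since $\rho_n\le a/8$, this implies

$$nJ(R_j)+nJ(R_1)\ge\frac{n\rho_n^2}{4\omega}=x_n.$$

That event has probability at most $(1+x_n)e^{-x_n}=\delta/(4Kn^2)$. A bad arm can be returned only if it eliminated arm 1 itself. Summing over $j$ and $n$ bounds the error probability by $\pi^2\delta/24<\delta/2$.

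Almost sure termination when $\Delta_2>0$ follows from (6), which is proved next. ∎

## D Proof of Theorem 4.3

We analyze each run as if it continued on its own, setting $X_{i,n}=Y_{i,n}$ for entries that are never pulled. Let $V_i=V(\Delta_i)$ and

$$T(x)=K+V_2\log K+\sum_iV_i\big(x+\log\log(3+V_i)\big).$$

**One gap-based run.** Fix $x\ge1$. Let $\mathcal G_x$ be the event that $\hat\mu_1(n)+\beta(n,x)\ge\mu_1-U$ for all $n$. By (18), $\mathbb P(\mathcal G_x^c)\le e^{-x}$.

Put $z=\mu_1-U-\Delta_2/2$. Call arm 1 *unsettled* if $\mathrm{LCB}_1<z$, and call arm $i\ge2$ unsettled if $\mathrm{UCB}_i>z$. On $\mathcal G_x$, every iteration that does not stop reads an unsettled arm:

- If $j\ne1$, then $\mathrm{UCB}_j\ge\mathrm{UCB}_1>z$.
- If $j=1$, then $\mathrm{LCB}_1<\mathrm{UCB}_{j'}$, so arm 1 or arm $j'$ is unsettled.

For $i\ge2$, let $M_i$ be the last $n$ with $\hat\mu_i(n)\ge\mu_i+U+\Delta_i/4$, or $0$ if there is none. Define $M_1$ using the event $\hat\mu_1(n)\le\mu_1-U-\Delta_1/4$. Lemma 4.1 gives $\mathbb P(M_i\ge n)\le e^{-nI(\Delta_i/4)}$. Since $V(r/4)\le16V(r)$, we have $I(\Delta_i/4)\gtrsim1/V_i$, and so $\|M_i\|_4\lesssim V_i$.

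By the definition of $\beta$, there are integers

$$n_i\lesssim1+V_i\big(x+\mathbf 1\{i=1\}\log K+\log\log(3+V_i)\big)$$

such that $\beta(n,x+\mathbf 1\{i=1\}\log K)\le\Delta_i/4$ for all $n>n_i$. For $i\ge2$ we have $z-\mu_i-U\ge\Delta_i/2$. Thus every arm $i$ is settled whenever $N_i>M_i+n_i$.

On $\mathcal G_x$, the run therefore stops after reading at most

$$S(x)=K+2\sum_i(M_i+n_i)$$

samples, and $\|S(x)\|_4\lesssim T(x)$.

**Proof of (6).** Write $\xi_k=\log(1/\delta)+4k$. Let $k^*$ be the first $k\ge1$ for which $\mathcal G_{\xi_k}$ holds. It is almost surely finite, and $\mathbb P(k^*=k)\le e^{-4(k-1)}$. Algorithm 1 stops by stage $m^*=2^{k^*}S(\xi_{k^*})$. Minkowski's and Hölder's inequalities give

$$\|m^*\|_2\le\sum_{k\ge1}2^k\,\mathbb P(k^*=k)^{1/4}\,\|S(\xi_k)\|_4\lesssim T\big(\log\tfrac1\delta\big)\sum_{k\ge1}k\Big(\frac2e\Big)^k.$$

Since $\tau\le(q+1)m^*$,

$$\|\tau\|_2\lesssim q\,T(\log(1/\delta)),\tag{19}$$

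which implies (6).

**Proof of (7).** Fix $\varepsilon$, the means, $q$ and $\gamma\in(0,1)$, and let $\delta\to0$. Let $n_0$ be the first $n$ with $\rho_n\le a/8$. Since $x_n\ge\log(1/\delta)$, we have $n_0\to\infty$.

Let $\mathcal E$ be the event that, for all $n\ge n_0$ and all $i\ge2$,

$$\hat\mu_1(n)>\mu_1-U-\gamma\Delta_2/2,\qquad\hat\mu_i(n)<\mu_i+U+\gamma\Delta_2/2.$$

By Lemma 4.1, $\mathbb P(\mathcal E^c)\le Ke^{-n_0I(\gamma\Delta_2/2)}\to0$.

On $\mathcal E$, arm 1 makes all the eliminations in $\mathsf{SE}$. It eliminates arm $i$ no later than the first round in which

$$\rho_n\le d_i:=\min\{(1-\gamma)\Delta_i,\ a/8\}.$$

For $n=O(\log(1/\delta))$ we have $x_n=(1+o(1))\log(1/\delta)$. That round is therefore at most $(4\omega/d_i^2+o(1))\log(1/\delta)$. The bound for arm 2 also bounds the number of samples read from arm 1.

Thus, on $\mathcal E$, the run $\mathsf{SE}$ returns an answer within a deterministic number

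$$S_0=(1+o(1))\,4\omega\log(1/\delta)\sum_{i=1}^Kd_i^{-2}$$

of samples, and $\tau\le(q+1)\lceil S_0/q\rceil$. By (19) and the Cauchy–Schwarz inequality,

$$\mathbb E[\tau\mathbf 1_{\mathcal E^c}]\le\|\tau\|_2\,\mathbb P(\mathcal E^c)^{1/2}=o(\log(1/\delta)).$$

Finally, let $\gamma\downarrow0$ and use $4\sum_i\min\{\Delta_i,a/8\}^{-2}\le2H+256K/a^2$. This proves (7). ∎
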